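# A comparison inequality for uniform deviations of dependent sample averages

Claude

*Autonomous unpublished manuscript*

**Key words:** uniform laws of large numbers, convex order, negative dependence, Chernoff bounds, empirical risk minimization.

## Abstract

Suppose that every single average of a dependent sample of size $n$ obeys the Poisson form of the Chernoff bound. We prove that the centered empirical measure is then dominated, in the convex order, by a universal multiple of that of an independent sample. This fails if the Chernoff bound is assumed only with a fixed fraction of $n$ in place of $n$. We also prove that every centered, integrable, negatively orthant dependent vector is dominated by a universal multiple of its independent version. Up to universal constants, the first result extends relative deviation inequalities and bounds for empirical loss minimization to such samples. The second gives a maximal inequality without logarithmic loss and, for bounded variables, a matrix Bernstein inequality.

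## 1 Introduction

Let $Z_1,\dots,Z_n$ be possibly dependent random elements of a measurable space $\mathcal X$, and let $P$ be the average of their distributions. Let $X_1,X_2,\dots$ be independent with distribution $P$. For an integrable function $f$ with mean $P(f)$, put

$$Q_n(f)=\frac1n\sum_{i=1}^n f(Z_i),\qquad P_n(f)=\frac1n\sum_{i=1}^n f(X_i).$$

We ask when the averages $Q_n(f)$ are as close to their means as the averages $P_n(f)$, uniformly over an arbitrary class $\mathcal F$. All classes are taken to be countable.

Much is known about $P_n$. For $[0,1]$-valued functions and $n\ge1/\gamma^2$, Bartlett and Lugosi (1999) proved that

$$\mathbf P\Big[\exists f\in\mathcal F:\ P(f)-P_n(f)>\gamma+\epsilon\sqrt{P(f)}\Big]\le 2\,\mathbf EN_\infty(\mathcal F,X_1^{2n},\gamma/4)\,e^{-n\epsilon^2/4}.\tag{1}$$

Here $N_\infty$ is the covering number for the maximum distance on $X_1,\dots,X_{2n}$. We write $N_1$ for the covering number for the mean absolute distance. The proof of (1) combines an exponential inequality for one function with random swaps between two samples. Exponential inequalities are available for many dependent samples, but the swaps generally change the distribution of such samples. We show that an exact exponential inequality for single functions is enough.

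For integrable random vectors, write $U\preceq V$ if $\mathbf E\Phi(U)\le\mathbf E\Phi(V)$ for every finite convex function $\Phi$. Hoeffding (1963) showed that uniform sampling without replacement satisfies

$$Q_n(f)-P(f)\preceq P_n(f)-P(f).$$

His argument applies to vector-valued $f$, and hence to suprema, but it depends on the symmetry of the sampling scheme. We assume only that

$$\mathbf E\,e^{nQ_n(\phi)}\le e^{nP(e^\phi-1)}\quad\text{for all bounded measurable }\phi\text{ with }\phi\ge0\text{ or }\phi\le0.\tag{2}$$

Theorem 2 states that (2) implies Hoeffding's comparison in every dimension, with the right-hand side multiplied by a universal constant.

Our second result concerns real random variables. Call $Y=(Y_1,\dots,Y_n)$ *negatively orthant dependent* if, for all $y_1,\dots,y_n$,

$$\mathbf P[Y_i>y_i\ \forall i]\le\prod_i\mathbf P[Y_i>y_i],\qquad \mathbf P[Y_i\le y_i\ \forall i]\le\prod_i\mathbf P[Y_i\le y_i].$$

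Integration over level sets gives the equivalent condition

$$\mathbf E\prod_i g_i(Y_i)\le\prod_i\mathbf Eg_i(Y_i)\tag{3}$$

for nonnegative $g_i$ that are all nondecreasing or all nonincreasing. This is weaker than negative association (Joag-Dev and Proschan, 1983).

Let $Y^*$ have independent coordinates with the same marginals as $Y$. Under negative association, Shao (2000) proved that $\sum_iY_i\preceq\sum_iY_i^*$, together with a comparison for the largest partial sum. Theorem 3 compares the whole vectors: if $Y$ is integrable and negatively orthant dependent, then

$$Y-\mathbf EY\preceq C(Y^*-\mathbf EY^*)$$

for a universal constant $C$. Some constant is needed. If $Y=(\sigma,-\sigma)$ for a random sign $\sigma$, the function $\Phi(y)=|y_1-y_2|$ forces $C\ge2$.

Condition (2) holds, for example, in the following cases.

* The sample is a random $n$-element subset of a finite population with negatively orthant dependent inclusion indicators. Apply (3) and $1+u\le e^u$.
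* The sample is a random $n$-element subset whose generating polynomial $\mathbf E\prod_i z_{Z_i}$ is log-concave on the positive orthant. Bound the logarithm by its tangent at $(1,\dots,1)$. This covers a uniform basis of any matroid (Anari, Oveis Gharan, and Vinzant, 2021).
* The sample is a projection determinantal process. The left side of (2) is then $\det G$ for a positive definite $n\times n$ matrix $G$ of trace $nP(e^\phi)$, and $\log\det G\le\operatorname{tr}G-n$.

The closest earlier result is due to van Handel (2025), who showed that subgaussian vectors are dominated in the convex order by a multiple of a Gaussian vector. Here the dominating distribution may be skewed or heavy-tailed. We split each function into a part handled by chaining and a part without cancellation, as in Talagrand (2021) and Bednorz and Martynek (2022). For the first part we use the Bernoulli theorem of Bednorz and Latała (2014), in the distributional form of Liu and Zadik (2026). Processes of the second kind were studied by Park and Pham (2024). We treat them by adapting an argument of Li (2026) on spread measures.

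Section 2 proves the comparisons, Section 3 applies them to sums, and Section 4 applies them to learning. We do not optimize the constants.

## 2 The inequality

We first state the external theorem on which the proof rests. Let $m$ be a finitely supported distribution on $\mathbb R^n$. Define

$$B(m)=\max\mathbf E\sum_i\sigma_i\theta_i,\qquad \mathrm{RD}_m(r)=\min\Big\{I(\theta;\theta')+\mathbf E\sum_i\Big(1\wedge\frac{(\theta_i-\theta_i')^2}{r^2}\Big)\Big\}.$$

The maximum is over couplings of $\theta\sim m$ with a uniform sign vector $\sigma$. The minimum is over couplings of two vectors with law $m$, and $I$ is mutual information. Liu and Zadik (2026, Theorem 2.1) prove that, for a universal constant $C_0$,

$$\int_0^\infty\mathrm{RD}_m(r)\,dr\le C_0B(m).\tag{4}$$

We also use the entropy inequality

$$\mathbf E_\alpha G\le D(\alpha\|\beta)+\log\mathbf E_\beta e^G.\tag{5}$$

Both comparisons follow from the next theorem, in which the $X_i$ need not be identically distributed. Signed measures on a finite set $\mathcal X$ are regarded as vectors in $\mathbb R^{\mathcal X}$.

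**Theorem 1** *Let $\mathcal X$ be finite. Let $X_1,\dots,X_n$ be independent with laws $p_1,\dots,p_n$, any two of which are equal or have disjoint supports. Let $Z=(Z_1,\dots,Z_n)$ be a random element of $\mathcal X^n$, and put*

$$\xi=\sum_i\delta_{X_i},\qquad \eta=\sum_i\delta_{Z_i},\qquad \nu=\sum_ip_i,\qquad\bar\xi=\xi-\nu,\qquad\bar\eta=\eta-\mathbf E\eta.$$

*Suppose that the following conditions hold for some $K\ge1$.*

*(a) $\mathbf Ee^{\bar\eta(\phi)}\le e^{K\nu(\phi^2)}$ whenever $|\phi|\le1/K$.*

*(b) There is a random set $\Lambda\subset\{1,\dots,n\}$, coupled with $Z$, such that $\mathbf P[i\in\Lambda\mid Z]\ge1/K$ for every $i$, and, for every $S$ and $x$,*

$$\mathbf P[S\subset\Lambda,\ Z_i=x_i\ \forall i\in S]\le\prod_{i\in S}p_i(x_i).\tag{6}$$

*Then $\bar\eta\preceq CK\bar\xi$, where $C$ is a universal constant.*

**Proof.** Taking $S=\{i\}$ in (b) gives $\mathbf P[Z_i=x]\le Kp_i(x)$. Thus $\mathbf E\eta\le K\nu$, and $Z_i$ lies in the support of $p_i$.

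We use $\tau=Z$ as a random index, and denote its law by $\mu$. For a family of functions $f=(f_t)$ on $\mathcal X$, let

$$W(f)=\max\mathbf E\bar\xi(f_\tau),\qquad W_+(f)=\max\mathbf E\xi(f_\tau),$$

where the maxima are over all couplings of $\tau\sim\mu$ with $X=(X_1,\dots,X_n)$. The functional $W$ is nonnegative and subadditive. It suffices to prove that every family satisfies

$$\mathbf E\bar\eta(f_\tau)\le CK\,W(f).\tag{7}$$

Indeed, given a convex $\Phi$, let $f_\tau$ be a subgradient of $\Phi$ at $\bar\eta$. Under a coupling that attains $W(f)$, inequality (7) gives

$$\mathbf E\Phi(CK\bar\xi)\ge\mathbf E\Phi(\bar\eta)+CK\,W(f)-\mathbf E\bar\eta(f_\tau)\ge\mathbf E\Phi(\bar\eta).$$

Both $\bar\xi$ and $\bar\eta$ give mass zero to the support of each $p_i$. We may therefore assume that $p_i(f_t)=0$ for all $i$ and $t$.

STEP 1. Put $\psi^r_{s,t}=1\wedge\big((f_s-f_t)^2/r^2\big)$ and

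$$R(r)=\min\big\{I(\tau;\tau')+\mathbf E\nu(\psi^r_{\tau,\tau'})\big\},$$

where the minimum is over couplings of two indices with law $\mu$. Then

$$\sum_{j\in\mathbb Z}2^jR(2^j)\le12C_0W(f).$$

PROOF: For $x\in\mathcal X^n$, let $m_x$ be the law of $(f_\tau(x_i))_{i\le n}$. Any coupling in the definition of $B(m_x)$ or $\mathrm{RD}_{m_x}(r)$ lifts to indices: draw each index independently from $\mu$, conditioned on the value of the corresponding vector. This lifting preserves mutual information.

Given $X$, draw $(\tau,\sigma)$ so as to attain $B(m_X)$. Each of $\tau$ and $\sigma$ is then independent of $X$. Let $X'$ be a copy of $X$ independent of everything else. Set $\tilde X_i=X_i$ if $\sigma_i=1$, and $\tilde X_i=X_i'$ otherwise. The vector $\tilde X$ has the law of $X$. Since the functions are centered,

$$W(f)\ge\mathbf E\sum_if_\tau(\tilde X_i)=\mathbf E\sum_i\frac{1+\sigma_i}2f_\tau(X_i)=\frac12\mathbf EB(m_X).$$

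Next fix $r$ and, given $X$, draw $(\tau,\tau')$ so as to attain $\mathrm{RD}_{m_X}(r)$. The quantity $H=I(\tau;\tau'\mid X)$ is the relative entropy of the law of $(X,\tau,\tau')$ with respect to the product of its three marginals. In particular, $I(\tau;\tau')\le H$.

For fixed $0\le\psi\le1$ we have $e^{-\psi}\le1-\psi/2$, and hence $\mathbf Ee^{\nu(\psi)/2-\xi(\psi)}\le1$. By (5),

$$\mathbf E\nu(\psi^r_{\tau,\tau'})\le2\mathbf E\xi(\psi^r_{\tau,\tau'})+2H.$$

Thus $R(r)\le3\mathbf E\,\mathrm{RD}_{m_X}(r)$, and (4) gives $\int_0^\infty R(r)\,dr\le6C_0W(f)$. The claim follows because $R$ is nonincreasing.

STEP 2. Fix $w>W(f)$ and put $A=12C_0w$. There is a family $u=(u_t)$ such that

$$\mathbf E\nu(|f_\tau-u_\tau|)\le8A,\qquad \mathbf E\bar\eta(u_\tau)\le5KA,\qquad W(-u)\le5A.$$

PROOF: Choose integers $j_0<j_1$, and indices $\tau_{j_0},\dots,\tau_{j_1}$ that are conditionally independent given $\tau$, as follows. Let $\tau_{j_0}=\tau$, let $\tau_{j_1}$ be an independent copy of $\tau$, and let $(\tau,\tau_j)$ attain $R(2^j)$ for the other values of $j$. Write

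$$a_j=I(\tau;\tau_j)+\mathbf E\nu(\psi^{2^j}_{\tau,\tau_j}).$$

The terms $2^{j_0}a_{j_0}$ and $2^{j_1}a_{j_1}$ tend to zero as $j_0\to-\infty$ and $j_1\to\infty$. By Step 1 we can therefore arrange that

$$\sum_j2^ja_j\le A,\qquad 2^{j_1}\ge\max_{s,t}\|f_s-f_t\|_\infty.$$

For $j_0\le j<j_1$, let $d_j$ be $f_{\tau_j}-f_{\tau_{j+1}}$ clipped pointwise to $[-3\cdot2^j,3\cdot2^j]$. Define

$$U=f_{\tau_{j_1}}+\sum_jd_j,\qquad u_t=\mathbf E[U\mid\tau=t],\qquad e_j=f_\tau-f_{\tau_j}.$$

At a point where $|e_j|\le2^j$ for all $j$, no clipping occurs and $U=f_\tau$. At any other point, let $k<j_1$ be the largest index with $|e_k|>2^k$. There is no clipping for $j>k$, so

$$|f_\tau-U|\le|e_{k+1}|+\sum_{j\le k}|d_j|\le8\cdot2^k.$$

Hence $|f_\tau-U|\le8\sum_k2^k\psi^{2^k}_{\tau,\tau_k}$ everywhere. Jensen's inequality gives the first claim.

For the second claim, note that

$$d_j^2\le\min\{9\cdot4^j,\,2e_j^2+2e_{j+1}^2\}\le9\cdot4^j\big(\psi^{2^j}_{\tau,\tau_j}+\psi^{2^{j+1}}_{\tau,\tau_{j+1}}\big).$$

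The function $\phi=d_j/(3K2^j)$ is bounded by $1/K$ and is determined by $(\tau_j,\tau_{j+1})$. Data processing and conditional independence give

$$I(\bar\eta;\tau_j,\tau_{j+1})\le I(\tau;\tau_j)+I(\tau;\tau_{j+1}).$$

By (5) and (a),

$$\mathbf E\bar\eta(\phi)\le I(\bar\eta;\tau_j,\tau_{j+1})+K\mathbf E\nu(\phi^2)\le a_j+a_{j+1}.$$

Also $\mathbf E\bar\eta(f_{\tau_{j_1}})=0$ by independence. Consequently,

$$\mathbf E\bar\eta(u_\tau)=\mathbf E\bar\eta(U)\le3K\sum_j2^j(a_j+a_{j+1})\le5KA.$$

For the third claim, take any coupling of $\tau$ with $X$, and draw the $\tau_j$ conditionally independently of $X$ given $\tau$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the measure $-\bar\xi$ satisfies (a) with $K=1$. The same calculation gives $-\mathbf E\bar\xi(u_\tau)\le5A$.

STEP 3. For any family $v$, with positive parts $v^+$,

$$W_+(v^+)\le2W(v)+6\mathbf E\nu(|v_\tau|).$$

PROOF: We start with a coupling that attains $W_+(v^+)$ and change one coordinate at a time. Condition on all $X_j$ with $j\ne i$, and let $\pi(t,x)$ be the conditional law of $(\tau,X_i)$. Its second marginal is $p_i$. Denote its first marginal by $\rho$, and put

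$$\pi'(t,x)=\tfrac12\pi(t,x)\mathbf 1_{\{v_t(x)>0\}}.$$

The measure $\pi-\pi'$ has mass $s\ge1/2$, and its marginals satisfy $\rho'\le\rho$ and $p'\le p_i$. Replace $\pi$ by

$$\tilde\pi=\pi'+s^{-1}\rho'\otimes p'.$$

This measure has the same marginals as $\pi$, and

$$\int v_t(x)\,d\tilde\pi\ge\frac12\int v_t^+(x)\,d\pi-2\int|v_t(x)|\,d(\rho\otimes p_i).$$

The replacement preserves the law of $X$ and the joint law of $(\tau,(X_j)_{j\ne i})$. In particular, it does not affect $\mathbf Ev_\tau(X_j)$ or $\mathbf Ev_\tau^+(X_j)$ for $j\ne i$. After carrying it out for $i=1,\dots,n$, we have a coupling under which

$$\mathbf E\xi(v_\tau)\ge\tfrac12W_+(v^+)-2\mathbf E\nu(|v_\tau|).$$

The left side is at most $W(v)+\mathbf E\nu(|v_\tau|)$, which proves the claim.

STEP 4. For any family $h$ of nonnegative functions,

$$\mathbf E\eta(h_\tau)\le2K\,W_+(h).$$

PROOF: We use a version of Li's argument for general product spaces. Say that $\mathcal D\subset\mathcal X^n$ *covers* $(z,\Lambda)$ if there are $x,x'\in\mathcal D$ such that $z_i\in\{x_i,x_i'\}$ for all $i\in\Lambda$. We first show that, if $q=\mathbf P[X\in\mathcal D]>0$, then

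$$\mathbf P[\mathcal D\text{ does not cover }(Z,\Lambda)]\le\frac{1-q}q.\tag{8}$$

Let $g_B(z)$ be the probability that $X$ belongs to $\mathcal D$ after its coordinates in $B$ are replaced by those of $z$. The functions

$$H_S=\sum_{B\subset S}(-1)^{|S\setminus B|}g_B$$

are the orthogonal Hoeffding components of $\mathbf 1_{\mathcal D}$. Thus $H_S$ depends only on the coordinates in $S$, we have $H_\emptyset=q$, and $\sum_S\mathbf EH_S(X)^2=q$. Expanding the squares gives

$$\sum_{S\subset\Lambda}(-1)^{|S|}H_S(z)^2=\sum_{B,B'\subset\Lambda}(-1)^{|B|+|B'|}g_B(z)g_{B'}(z)\sum_{S:\,B\cup B'\subset S\subset\Lambda}(-1)^{|S|}.$$

The innermost sum vanishes unless $B\cup B'=\Lambda$. If $B\cup B'=\Lambda$ and $g_B(z)g_{B'}(z)>0$, then $\mathcal D$ covers $(z,\Lambda)$. For an uncovered pair the whole expression is therefore zero, which implies

$$q^2\le\sum_{\emptyset\ne S\subset\Lambda}H_S(z)^2.$$

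By (6), the right side, evaluated at $(Z,\Lambda)$, has expectation at most $q-q^2$. Markov's inequality proves (8).

By linear programming duality, there are functions $a$ and $G$ such that

$$\sum_ih_t(x_i)\le a(t)+G(x)\quad\text{for all }t,x,\qquad\mathbf Ea(\tau)+\mathbf EG(X)=W_+(h).$$

Take $M$ independent copies $(Z^l,\Lambda^l)$ of $(Z,\Lambda)$, with indices $\tau^l=Z^l$. Together they satisfy (6) on $Mn$ coordinates. For $\epsilon>0$, apply (8) to

$$\mathcal D=\Big\{(x^1,\dots,x^M):\ \sum_lG(x^l)\le M(\mathbf EG(X)+\epsilon)\Big\}.$$

The probability of this set tends to one as $M\to\infty$. So, with probability tending to one, the copies are covered. On that event, because $h\ge0$,

$$\frac1M\sum_l\Big(\sum_{i\in\Lambda^l}h_{\tau^l}(Z_i^l)-2a(\tau^l)\Big)\le2\mathbf EG(X)+2\epsilon.$$

The law of large numbers, followed by $\epsilon\downarrow0$, gives $\mathbf E\sum_{i\in\Lambda}h_\tau(Z_i)\le2W_+(h)$. The claim follows from $\mathbf P[i\in\Lambda\mid Z]\ge1/K$.

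We can now prove (7). Let $v=f-u$. Step 2 gives $W(v)\le w+5A$, so Step 3 gives $W_+(v^+)\le2w+58A$. By Step 4 and $\mathbf E\eta\le K\nu$,

$$\mathbf E\bar\eta(f_\tau)\le\mathbf E\bar\eta(u_\tau)+\mathbf E\eta(v_\tau^+)+K\mathbf E\nu(|v_\tau|)\le K(4w+129A).$$

Since $A=12C_0w$, letting $w\downarrow W(f)$ completes the proof. □

**Remark.** When the $p_i$ have disjoint supports and $Z_i\sim p_i$, the two conditions are also necessary. Suppose that $\bar\eta\preceq K\bar\xi$ with $K\ge1$. Exponential test functions give (a) with $K^2$ in place of $K$. By Strassen (1965), there is a coupling with $\mathbf E[K\bar\xi\mid Z]=\bar\eta$. Under it, the conditional law of $X_i$ given $Z$ is

$$K^{-1}\delta_{Z_i}+(1-K^{-1})p_i.$$

Thus (b) holds with $\Lambda=\{i:X_i=Z_i\}$. □

We return to the setting of the introduction, in which the $X_i$ have the common law $P$.

**Theorem 2** *There is a universal constant $C$ such that, if $Z_1,\dots,Z_n$ satisfy (2), then for every $d$ and every $P$-integrable $f:\mathcal X\to\mathbb R^d$,*

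$$Q_n(f)-P(f)\preceq C\big(P_n(f)-P(f)\big).$$

**Proof.** First let $\mathcal X$ be finite. Discard the points of $P$-mass zero and put the sample in random order. We verify the conditions of Theorem 1 with $p_i=P$ and $K=8$.

If $|\phi|\le1/2$, the Cauchy–Schwarz inequality and (2), applied to $2\phi^+$ and $-2\phi^-$, give

$$\log\mathbf Ee^{\bar\eta(\phi)}\le\frac n2P(e^{2\phi}-1-2\phi)\le2nP(\phi^2).$$

This proves (a).

For (b), take points $x_1,\dots,x_k$, not necessarily distinct, with $k\le n$. Put $g_l=\mathbf 1_{\{x_l\}}/(nP(\{x_l\}))$. Condition (2), with $\phi=\log(1+\sum_lg_l)$, gives

$$\mathbf E\prod_{i=1}^n\Big(1+\sum_{l=1}^kg_l(Z_i)\Big)\le e^k.$$

Expand the product and keep the terms in which each $g_l$ occurs exactly once. By exchangeability,

$$\frac{n(n-1)\cdots(n-k+1)}{n^k}\cdot\frac{\mathbf P[Z_1=x_1,\dots,Z_k=x_k]}{\prod_lP(\{x_l\})}\le e^k.$$

The first factor is at least $(n!/n^n)^{k/n}\ge e^{-k}$. Since $e^2<8$, condition (b) holds when each index is put in $\Lambda$ independently with probability $1/8$.

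For general $\mathcal X$, replace $f$ by its conditional expectations $f_k$ under $P$ with respect to finite partitions, chosen so that $f_k\to f$ in $L_1(P)$. The finite case and Jensen's inequality give

$$\mathbf E\Phi\big(Q_n(f_k)-P(f)\big)\le\mathbf E\Phi\big(C(P_n(f)-P(f))\big).$$

After subtracting an affine function, we may assume that $\Phi\ge0$. Since $Q_n(f_k)\to Q_n(f)$ in $L_1$, Fatou's lemma finishes the proof. □

**Remark.** The factor $n$ in (2) cannot be replaced, on both sides, by any fixed fraction of $n$. Fix $k\ge2$ and $n\ge k$. Independently for each $k$-element set $T\subset\{1,\dots,n\}$, choose $(V_{T,i})_{i\in T}$ uniformly among the vectors in $(\mathbb Z/q\mathbb Z)^T$ with sum zero. Let $Z_i=(i,(V_{T,i})_{T\ni i})$.

Young's convolution inequality, applied to one set $T$ at a time, gives

$$\mathbf E\prod_ig_i(Z_i)\le\prod_i\|g_i(Z_i)\|_{k/(k-1)}$$

for nonnegative $g_i$. Therefore $\mathbf Ee^{mQ_n(\phi)}\le e^{mP(e^\phi-1)}$ for all $\phi$, with $m=(1-1/k)n$.

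Let $\mathcal F$ consist of the indicators of the possible values of the set $\{Z_1,\dots,Z_n\}$. Each has mean at most $1/q$, so $\sup_f|Q_n(f)-P(f)|\ge1-1/q$. On the other hand, $k$ independent points can lie in one such set only if two of them coincide or one of the sum constraints holds. As $q\to\infty$, it follows that

$$\mathbf E\sup_f|P_n(f)-P(f)|\le\frac{k-1}n+o(1).$$

No constant independent of $n$ can compare the two samples. □

Next we consider real random variables. Condition (3) concerns only monotone functions, whereas Theorem 1 involves all functions. We close this gap by rounding each variable to a sparse set of its quantiles.

**Theorem 3** *There is a universal constant $C$ such that every integrable, negatively orthant dependent vector $Y$ satisfies*

$$Y-\mathbf EY\preceq C(Y^*-\mathbf EY^*).$$

**Proof.** Assume that $\mathbf EY=0$. The conditional expectation of $Y_i$ with respect to a finite partition of the line into intervals is a nondecreasing function of $Y_i$, so passing to it preserves (3). By the approximation argument used for Theorem 2, we may assume that $Y$ takes finitely many values.

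STEP 1. There are integers $Z_i\in\{-m,\dots,m\}$, random and negatively orthant dependent, and numbers $y_{i,k}$, such that

$$\mathbf E[y_{i,Z_i}\mid Y]=Y_i,\qquad\mathbf P[Z_i\ge k]\le2^{-k},\qquad\mathbf P[Z_i\le-k]\le2^{-k}\quad(k\ge0).\tag{9}$$

PROOF: Let $F_i$ be the distribution function of $Y_i$, and let $q_i$ be its quantile function. Using independent auxiliary uniform variables $V_i$, set

$$U_i=F_i(Y_i-)+V_i\big(F_i(Y_i)-F_i(Y_i-)\big).$$

Then $U_i$ is uniform and $q_i(U_i)=Y_i$. Choose $m\ge1$ so that $2^{-m}$ is smaller than every atom of every $Y_i$. Put $s_{-k}=2^{-k-1}$ and $s_k=1-2^{-k-1}$ for $0\le k\le m$, and let $y_{i,k}=q_i(s_k)$ for $|k|\le m$.

If $s_k\le U_i<s_{k+1}$, choose $Z_i=k+1$ with probability $(Y_i-y_{i,k})/(y_{i,k+1}-y_{i,k})$, where $0/0=0$, and choose $Z_i=k$ otherwise. Use independent randomness for different $i$. Set $Z_i=-m$ if $U_i<s_{-m}$, and $Z_i=m$ if $U_i\ge s_m$.

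This construction gives (9). Given $Y$, the $Z_i$ are independent, and the law of $Z_i$ depends only on $Y_i$ and is stochastically nondecreasing in it. Hence $Z$ inherits (3).

STEP 2. Let $p$ be the distribution on $\{-m,\dots,m\}$ proportional to $2^{-|k|}$. The sample $((i,Z_i))_{i\le n}$ satisfies (a) and (b), with $p_i=\delta_i\otimes p$ and a universal $K$.

PROOF: We have $2^{-|k|}/3\le p(k)\le2^{-|k|}/2$. To construct $\Lambda$, toss a fair coin to choose between $\{i:Z_i\ge0\}$ and $\{i:Z_i<0\}$. Then retain each chosen index independently with probability $1/3$. Thus $\mathbf P[i\in\Lambda\mid Z]=1/6$.

The event $\{S\subset\Lambda,\ Z_i=k_i\ \forall i\in S\}$ is empty unless the $k_i$ are all nonnegative or all negative. In those cases, (3) and (9) bound its probability by $\prod_{i\in S}(2^{-|k_i|}/3)$. This proves (b).

For (a), let $|\phi_i|\le1/24$. Write $\phi_i=\phi_i(0)+\alpha_i-\beta_i$, where $\alpha_i$ and $\beta_i$ vanish at zero and their increments are the positive and negative parts of the increments of $\phi_i$. Put $\Theta(y)=e^y-1-y$. The Cauchy–Schwarz inequality, (3), and the bound $\log\mathbf Ee^{V-\mathbf EV}\le\mathbf E\Theta(|V|)$ give

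$$\log\mathbf Ee^{\sum_i(\phi_i(Z_i)-\mathbf E\phi_i(Z_i))}\le\frac12\sum_i\mathbf E\big[\Theta(2|\alpha_i(Z_i)|)+\Theta(2|\beta_i(Z_i)|)\big].\tag{10}$$

Fix $i$ and drop it from the notation. For $0\le l\le k$, put $T_{l,k}=4\sum_{j=l}^k|\phi(j)|$, and let $T_{k+1,k}=0$. Both $2|\alpha(k)|$ and $2|\beta(k)|$ are at most $T_{0,k}$. Also $e^{T_{l,k}}\le2^{(k-l+1)/4}$. Since $\Theta'(y)\le ye^y$ for $y\ge0$, telescoping gives

$$\Theta(T_{0,k})\le16\sum_{0\le l\le j\le k}|\phi(l)||\phi(j)|\,2^{(k-l+1)/4}.$$

Multiply by $2^{-k}$ and sum over $k$. With $b_l=2^{-l/2}|\phi(l)|$, we obtain

$$\sum_{k=0}^m2^{-k}\Theta(T_{0,k})\le48\sum_{l\le j}b_lb_j2^{-(j-l)/4}\le\frac{48}{1-2^{-1/4}}\sum_lb_l^2.$$

The last sum is at most $3p(\phi^2)$. Negative values of $k$ are treated in the same way. By (9), the right side of (10) is therefore at most $2000\sum_ip(\phi_i^2)$. Thus $K=2000$ suffices.

STEP 3. Let $X_1,\dots,X_n$ be independent with law $p$, and put $T_i=y_{i,X_i}$. Then $T_i-\mathbf ET_i\preceq4Y_i$.

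PROOF: Drop the index $i$. If $k$ is the smallest index with $y_k>t$, then $\mathbf P[Y>t]\ge1-s_k$, while $p(\{k,\dots,m\})\le2(1-s_k)$. Together with the symmetric argument, this shows that, for every $t$,

$$\mathbf P[T>t]\le2\mathbf P[Y>t],\qquad\mathbf P[T<t]\le2\mathbf P[Y<t].$$

In particular, $|\mathbf ET|\le2a$, where $a=\mathbf EY^+=\mathbf EY^-$. For $t\ge0$,

$$\begin{aligned}\mathbf E(T-\mathbf ET-t)^+&\le\mathbf E(T-t/2)^++(2a-t/2)^+\\&\le\mathbf E(2Y-t)^++\tfrac12\mathbf E(4Y-t)^+\\&\le\mathbf E(4Y-t)^+.\end{aligned}$$

The same inequality holds with $T$ and $Y$ replaced by their negatives. For centered real variables, these two families of inequalities are equivalent to convex domination.

Jensen's inequality, Theorem 1, and Step 3, applied to one independent coordinate at a time, now give

$$Y\preceq(y_{i,Z_i})_{i\le n}\preceq CK(T_i-\mathbf ET_i)_{i\le n}\preceq4CK\,Y^*.\qquad\square$$

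## 3 Application to sums

Rosenthal's inequality is known under negative orthant dependence (Asadian, Fakoor, and Bozorgnia, 2006). The usual passage to the largest partial sum, by the Rademacher–Menshov method, loses a power of $\log n$. Theorem 3 removes this loss in every normed space, and no moment assumption is needed.

**Corollary 1** *Let $Y$ be negatively orthant dependent, and let $v_1,\dots,v_n$ belong to a normed space. For a universal constant $C$ and every $t>0$,*

$$\mathbf P\Big[\max_k\Big\|\sum_{i\le k}Y_iv_i\Big\|>Ct\Big]\le3\,\mathbf P\Big[\max_k\Big\|\sum_{i\le k}Y_i^*v_i\Big\|>t\Big].$$

*Consequently, for an infinite negatively orthant dependent sequence and vectors in a Banach space, $\sum_iY_iv_i$ converges almost surely whenever $\sum_iY_i^*v_i$ does.*

**Proof.** We may assume that all $v_i$ are nonzero. The seminorm

$$D(y)=\max_{k\le l}\Big\|\sum_{i=k}^ly_iv_i\Big\|$$

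lies between the largest norm of a partial sum and twice that quantity. It is therefore enough to prove the inequality for $D$. Let $\delta=\mathbf P[D(Y^*)>t]$, which we may assume to be at most $1/2$.

Clip $Y_i$ and $Y_i^*$ at $\pm t/\|v_i\|$, obtaining $V_i$ and $V_i^*$. The vector $V$ is negatively orthant dependent, and $\mathbf P[D(V^*)>t]\le\delta$. Moreover,

$$\mathbf P[V\ne Y]\le\sum_i\mathbf P[\|Y_i^*v_i\|>t]\le-\log(1-\delta)\le2\delta.$$

We use Hoffmann-Jørgensen's stopping argument. When the diameter of the path of partial sums of the $V_i^*v_i$ first exceeds $t$, it is at most $2t$. By independence,

$$\mathbf P[D(V^*)>s+2t]\le\delta\,\mathbf P[D(V^*)>s]\qquad(s\ge0).$$

Thus $\mathbf E(D(V^*)-2t)^+\le4t\delta$, and $D(\mathbf EV)\le\mathbf ED(V^*)\le4t$. If $C_1$ is the constant of Theorem 3, it follows that

$$\mathbf E\big(D(V-\mathbf EV)-6C_1t\big)^+\le C_1\mathbf E(D(V^*)-2t)^+\le4C_1t\delta.$$

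Markov's inequality gives $\mathbf P[D(Y)>(10C_1+4)t]\le3\delta$. The statement about convergence follows by applying the inequality to the tails of the series. □

Matrix Chernoff and Bernstein inequalities have been obtained for strongly Rayleigh variables and under related conditions on the conditional distributions. See Kyng and Song (2018), Kaufman, Kyng, and Soldá (2022), and Adamczak and Kavvadias (2025). We do not know of an earlier such inequality under negative association alone. Orthant dependence turns out to be enough.

**Corollary 2** *Let $Y$ be bounded and negatively orthant dependent. Let $A_i$ be Hermitian $d\times d$ matrices such that $\|(Y_i-\mathbf EY_i)A_i\|\le R$ almost surely, and put $\sigma^2=\|\sum_i\operatorname{var}(Y_i)A_i^2\|$. With the constant $C$ of Theorem 3, for every $t>0$,*

$$\mathbf P\Big[\Big\|\sum_i(Y_i-\mathbf EY_i)A_i\Big\|>Ct\Big]\le2d\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$

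**Proof.** Denote the sum by $S$ and its independent version by $S^*$. We may assume that $\sigma>0$. The trace of the matrix exponential is convex. Theorem 3 and the bound for independent sums (Tropp, 2015, Section 6.6) give

$$\mathbf E\operatorname{tr}e^{\pm\theta S/C}\le\mathbf E\operatorname{tr}e^{\pm\theta S^*}\le d\exp\Big(\frac{\theta^2\sigma^2/2}{1-R\theta/3}\Big),\qquad0<\theta<3/R.$$

Apply Markov's inequality with $\theta=t/(\sigma^2+Rt/3)$. □

## 4 Application to learning

Inequalities such as (1) are one-sided, allow a different deviation for each function, and hold at a specified confidence level. All three features survive the passage to a dependent sample.

**Theorem 4** *Suppose that (2) holds. Let $\mathcal F$ be a countable class of $P$-integrable functions. Let $\Delta(f)>0$ satisfy $\Delta(f)\ge\mathbf E|P_n(f)-P(f)|$ for each $f\in\mathcal F$. Then, for a universal constant $C$,*

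$$\mathbf P\big[\exists f:\ P(f)-Q_n(f)>C\Delta(f)\big]\le6\,\mathbf P\big[\exists f:\ P(f)-P_n(f)>\Delta(f)\big].$$

**Proof.** Let $\delta$ be the probability on the right, and assume that $\delta<1/6$. Let $h$ range over the centered functions $(P(f)-f)/(n\Delta(f))$. By Jensen's inequality, for each $h$ and each $S\subset\{1,\dots,n\}$,

$$\mathbf E\Big(\sum_{i\in S}h(X_i)\Big)^-\le\frac12.\tag{11}$$

We first remove the large positive values. Let $B=\{x:\sup_hh(x)>4\}$ and $p=P(B)$. If $X_k\in B$, choose, as a function of $X_k$, some $h$ with $h(X_k)>4$. By (11), the sum of the other terms is below $-3$ with probability at most $1/6$. Considering the first index $k$ with $X_k\in B$, we obtain

$$\delta\ge\sum_{k=1}^np\big((1-p)^{k-1}-\tfrac16\big)^+\ge\tfrac13\min\{np,\tfrac12\}.$$

Hence $np\le3\delta<1/2$.

Put $h'=h\wedge4$ and $A=\{h>4\}\subset B$. By (11),

$$nP(h\mathbf 1_A)(1-P(A))^{n-1}=-\mathbf E\Big[\sum_ih(X_i)\,\mathbf 1_{\{X_1,\dots,X_n\notin A\}}\Big]\le\frac12.$$

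Since $(1-P(A))^{n-1}\ge1/2$, we have $0\le-nP(h')\le1$.

Let $M=\max_{0\le k\le n}\sup_h\sum_{i\le k}h'(X_i)$. At the first time that some partial sum exceeds $2$, choose a corresponding $h$. By (11), the remaining values of $h$ sum to at least $-1$ with conditional probability at least $1/2$. Thus $\mathbf P[M>2]\le2\delta$. At that first time, all the partial sums are at most $6$. Therefore

$$\mathbf P[M>s+6]\le2\delta\,\mathbf P[M>s]\qquad(s\ge0),$$

which gives $\mathbf E(M-6)^+\le18\delta$.

Let $C_1$ be the constant of Theorem 2. That theorem and monotone convergence give

$$\mathbf E\Big(\sup_hn\big(Q_n(h')-P(h')\big)-7C_1\Big)^+\le C_1\mathbf E(M-6)^+\le18C_1\delta.$$

The supremum therefore exceeds $13C_1$ with probability at most $3\delta$. The probability that some $Z_i$ lies in $B$ is at most $np\le3\delta$. Outside these two events,

$$nQ_n(h)=nQ_n(h')\le n\big(Q_n(h')-P(h')\big)\le13C_1$$

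for every $h$. □

For $[0,1]$-valued functions, the assumption $n\ge1/\gamma^2$ implies $\mathbf E|P_n(f)-P(f)|\le\gamma$. Under this assumption and (2), inequality (1) thus yields

$$\mathbf P\Big[\exists f:\ P(f)-Q_n(f)>C\big(\gamma+\epsilon\sqrt{P(f)}\big)\Big]\le12\,\mathbf EN_\infty(\mathcal F,X_1^{2n},\gamma/4)\,e^{-n\epsilon^2/4}.$$

The covering number is still computed on an independent sample.

Finally, let $\mathcal L$ be a countable class of $[0,1]$-valued losses, and put $L^*=\inf_{\ell\in\mathcal L}P(\ell)$. Suppose that $\ell_n$ minimizes $Q_n(\ell)$ over $\mathcal L$.

**Corollary 3** *If (2) holds, then for a universal constant $c>0$ and every $\epsilon>0$,*

$$\mathbf P[P(\ell_n)-L^*>\epsilon]\le25\,\mathbf EN_1(\mathcal L,X_1^{2n},c\epsilon)\exp\Big(-\frac{cn\epsilon^2}{L^*+\epsilon}\Big).$$

**Proof.** Let $C\ge1$ be the constant of Theorem 4. Put $c=1/(576C^2)$, $b=L^*+\epsilon$, and $\beta=\epsilon/(6Cb)$. We may assume that $nb\beta^2\ge1$, since otherwise the bound exceeds one. The inequality of Pollard and Haussler (Haussler, 1992) gives

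$$\mathbf P\Big[\sup_\ell\frac{|P(\ell)-P_n(\ell)|}{P(\ell)+P_n(\ell)+b}>\beta\Big]\le\delta,\qquad\delta=4\,\mathbf EN_1(\mathcal L,X_1^{2n},\beta b/8)\,e^{-nb\beta^2/16}.$$

Apply Theorem 4 with $\Delta(\ell)=\beta(2P(\ell)+b)$, which is at least $\sqrt{P(\ell)/n}$. With probability at least $1-6\delta$, every $\ell$ with $P(\ell)>b$ satisfies

$$Q_n(\ell)\ge(1-2C\beta)P(\ell)-C\beta b>L^*+\epsilon/2.$$

Choose $\ell^*$ with $P(\ell^*)\le L^*+\epsilon/4$. Condition (2), applied to $\phi=\epsilon\ell^*/(8b)$, gives

$$\mathbf P[Q_n(\ell^*)>L^*+\epsilon/2]\le e^{-n\epsilon^2/(64b)}.$$

Outside the two exceptional events we have $P(\ell_n)\le b$. Adding their probabilities proves the corollary. □

## References

Adamczak, R. and Kavvadias, I. (2025). Matrix concentration inequalities for dependent binary random variables. Preprint.

Anari, N., Oveis Gharan, S., and Vinzant, C. (2021). Log-concave polynomials, I: Entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Mathematical Journal*, 170:3459–3504.

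Asadian, N., Fakoor, V., and Bozorgnia, A. (2006). Rosenthal's type inequalities for negatively orthant dependent random variables. *Journal of the Iranian Statistical Society*, 5:69–75.

Bartlett, P. and Lugosi, G. (1999). An inequality for uniform deviations of sample averages from their means. *Statistics & Probability Letters*, 44:55–62.

Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics*, 180:1167–1203.

Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Annals of Probability*, 50:397–417.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Annals of Statistics*, 11:286–295.

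Kaufman, T., Kyng, R., and Soldá, F. (2022). Scalar and matrix Chernoff bounds from $\ell_\infty$-independence. In *ACM–SIAM Symposium on Discrete Algorithms*.

Kyng, R. and Song, Z. (2018). A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. In *IEEE Symposium on Foundations of Computer Science*.

Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Annals of Mathematics*, 199:1293–1321.

Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13:343–356.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439.

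Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems.* Springer, Cham.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230.

van Handel, R. (2025). On the subgaussian comparison theorem. Preprint.
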